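# A Short Proof of the Optimal Sample Complexity of Prediction-Augmented Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aliakbarpour, Azizi and Stevens determined how many samples are needed to test the independence of $d$ discrete random variables with the help of an untrusted prediction of their joint distribution. We give a short, self-contained proof of their theorem. The upper bound uses one weighted quadratic statistic for every $d$, with no grouping of coordinates and no subroutine testers. The lower bound uses one checkerboard construction, and one $\chi^2$ calculation yields both terms of the rate. The argument also removes the assumption on the relative alphabet sizes made in the original lower-bound proof.

## 1 Introduction

An independence tester receives samples from a joint distribution and must decide whether it is a product distribution or far from every product distribution. Diakonikolas and Kane [DK16] found the optimal number of samples for this task. Aliakbarpour, Azizi and Stevens [AAS26] then determined how much is saved when the tester also holds a prediction of the distribution, which may be wrong.

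Their upper bound builds testers for two and three variables from flattening, a norm estimator and a closeness tester. For more variables, it divides the coordinates into groups and runs a further tester inside each group. Their lower bound imports one term from standard independence testing. The other term requires a long mutual-information calculation, together with concentration estimates showing that the hard instance is far from independent.

We prove the theorem directly, using only elementary inequalities and the textbook facts in Appendix A. Our contributions are: *i)* a single tester for all dimensions, analyzed in two short lemmas; *ii)* a single hard instance for both terms, whose distance from independence follows from a $2\times2$ determinant; and *iii)* a lower bound that holds for all alphabet sizes.

### 1.1 Problem Statement

The domain is $[n_1]\times\cdots\times[n_d]$, where $d\ge2$ and $n_1\ge\cdots\ge n_d\ge2$. We write
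$$N=\prod_j n_j,\qquad n=n_1,\qquad m=N/n .$$
The marginals of a distribution $p$ are $p_1,\dots,p_d$. We call $p$ *$\epsilon$-far* if its total variation distance $d_{\rm TV}$ from every product distribution is at least $\epsilon$.

**Definition 1** (Augmented independence tester [AIRS24, AAS26]). Let $\alpha\in[0,1]$ and $\epsilon\in(0,1)$. A tester is given samples from $p$ and a full description of a distribution $\hat p$. It answers ACCEPT, REJECT or INACCURATE INFORMATION. It is an *$(\alpha,\epsilon,0.1)$-augmented independence tester* if, for all $p$ and $\hat p$, each of the following errors has probability at most $0.05$:

- answering REJECT when $p$ is a product distribution;
- answering ACCEPT when $p$ is $\epsilon$-far;
- answering INACCURATE INFORMATION when $d_{\rm TV}(p,\hat p)\le\alpha$.

Sample complexity is measured in the worst case over $p$ and $\hat p$.

### 1.2 Our Main Result

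We prove the main theorem of [AAS26] in the following form. The maximum over $j$ in their statement is attained at the largest alphabet, $n_j=n$.

**Theorem 1** (Theorems 4 and 5 combined). *For all $d\ge2$ and $\alpha\in[0,1]$, the sample complexity of $(\alpha,\epsilon,0.1)$-augmented independence testing is $\Theta(T(\alpha,\epsilon))$, where*
$$T(\alpha,\epsilon)=\max\left\{\frac{\sqrt N}{\epsilon^2},\ \frac{(\alpha nN)^{1/3}}{\epsilon^{4/3}}\right\}.$$
*The upper bound holds for all $\epsilon\in(0,1)$ and the lower bound for all $\epsilon\in(0,2/5]$, both on every domain and with absolute constants. For each fixed $\epsilon\in(2/5,1)$, the lower bound holds for all sufficiently large $m$, with a constant depending only on $\epsilon$.*

**Remark** (The range of $\epsilon$). The informal statement in [AAS26] allows every $\epsilon\in(0,1)$, but the lower bound needs some qualification. Conditioning $p$ on the likeliest value of its last $d-1$ coordinates gives a product distribution within distance $1-1/m$ of $p$. For $\epsilon>1-1/m$, a tester can therefore always accept, using no samples.

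Theorem 1 covers both formal lower bounds of [AAS26]. Their multivariate bound is stated for $\epsilon<1/3$. Their bivariate bound assumes $m\ge\log n$, which forces $m$ to grow with the domain.

### 1.3 Technical Overview

#### 1.3.1 Background: Flattening as Reweighting

Flattening [DK16] splits each point $x$ into $w(x)$ equal pieces. This turns the squared $\ell_2$ distance between $p$ and $q$ into $\sum_x (p(x)-q(x))^2/w(x)$, so it amounts to a choice of weights. Flattening every coordinate loses a constant factor per coordinate, which is why [AAS26] groups the coordinates. We use real weights that sum to one in every coordinate but the first, so no loss accumulates.

#### 1.3.2 Overview of our Proof

**Upper bound.** The alphabets other than the largest have total size $O(\sqrt N)$, so we can afford to learn their marginals. The largest marginal may be too expensive to learn, but we can sample from it. We therefore compare $p$ with the product $q$ of the *true* first marginal and the *learned* remaining marginals. A weighted statistic estimates $\|p-q\|^2$ with an error governed by $\|q\|$, and an accurate prediction makes $\|q\|$ small. The same statistic estimates $\|q\|^2$, which tells the tester when to give up.

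**Lower bound.** We view the domain as an $n\times m$ table and perturb each $2\times2$ block by a random checkerboard. A product distribution has determinant zero on every block, so the perturbed table is far from independent for every choice of signs. We then turn a few pairs of rows into heavy, unperturbed decoys of total mass at most $\alpha$. A pair of rows reveals nothing until it receives two samples, and a pair that does is usually a decoy. In $\chi^2$ divergence, this observation takes one line.

### 1.4 Related Works

**Independence testing.** Sublinear testers begin with [BFF+01], and the optimal rate without predictions is due to [DK16]. Acharya, Daskalakis and Kamath [ADK15] learn *all* marginals in $\chi^2$ divergence with the add-one estimator (see [KOPS15]) and test against their product. We modify their plan by sampling the largest marginal.

Our statistic is a weighted form of the $\ell_2$ statistic of [CDVV14]. Flattening is treated as weighting in [CDKS18, NBW21]. The closest weights to ours are those of Svetlichnyy [Sve26], who studies two variables in Hellinger distance without predictions. That work uses products of marginal estimates, an additive floor, and inverse moments of add-one estimates.

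**Lower-bound methods.** Hiding a perturbation behind heavy elements goes back to [BFR+13, Val11]. The observation that rows with repeated samples are mostly heavy drives the mutual-information proofs of [DK16, AAS26]. Heavy and light *pairs* of elements appear, for a different problem, in [KPS26]. The second-moment calculation follows Ingster [IS03] and Paninski [Pan08]. Perturbations with zero row and column sums are standard in statistics [BKS21, NBW21]. Our simplification comes from combining such perturbations with decoys that occupy whole bands of rows.

**Augmented testing.** The model is due to Aliakbarpour, Indyk, Rubinfeld and Silwal [AIRS24]. Like [AAS26], we take three ideas from them: put the prediction into the weights, check a norm before testing, and prove the lower bound with a uniform prediction and heavy mass $\alpha$. Lemma 2(ii) is a weighted version of their flattening bound.

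## 2 Upper Bounds for Augmented Independence Testing

### 2.1 Augmented Weights

Draw $k\ge2\sqrt N$ samples from $p$. Let $X_j(i)$ count those whose $j$th coordinate is $i$, and form the add-one estimates
$$r_j(i)=\frac{X_j(i)+1}{k+n_j}.$$
Each $r_j$ is a distribution, and Fact A.1 gives
$$\mathbb E\,\frac{p_j(i)}{r_j(i)}\le 1+\frac{n_j}{k}.\tag{1}$$
Put $r=r_2\times\cdots\times r_d$. For $i\in[n]$ and $y\in[n_2]\times\cdots\times[n_d]$, define
$$q(i,y)=p_1(i)\,r(y),\qquad w(i,y)=\big(r_1(i)+\hat p_1(i)\big)\,r(y)+\frac1N .$$
Then $q$ is a product distribution, and one sample from $p$ suffices to generate one sample from $q$. Throughout this section we use the norm
$$\|f\|^2=\sum_x \frac{f(x)^2}{w(x)}.$$

**Lemma 2.**

1. *(i) If $p$ is $\epsilon$-far, then $\|p-q\|^2\ge 4\epsilon^2/3$.*
2. *(ii) If $d_{\rm TV}(p,\hat p)\le\alpha$, then $\mathbb E\|q\|^2\le 2+\alpha n/k$.*
3. *(iii) If $p$ is a product distribution, then $\mathbb E\|p-q\|^2\le 5\sqrt N/k$.*

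*Proof.* (i) The weights sum to $3$, so Cauchy–Schwarz gives
$$(2\epsilon)^2\le\Big(\sum_x|p(x)-q(x)|\Big)^2\le3\|p-q\|^2.$$

(ii) Let $\Delta_i=\max\{p_1(i)-\hat p_1(i),0\}$, so that $\sum_i\Delta_i\le\alpha$. Then
$$\|q\|^2\le\sum_i\frac{p_1(i)^2}{r_1(i)+\hat p_1(i)}\le\sum_i p_1(i)\left(1+\frac{\Delta_i}{r_1(i)}\right).$$
By (1), the expectation is at most $1+\alpha(1+n/k)$.

(iii) Let $M_j=\sum_i p_j(i)^2/r_j(i)$. Since $p$ is a product distribution, the $M_j$ are independent. Using $w(i,y)\ge r_1(i)r(y)$ and expanding the square gives
$$\|p-q\|^2\le M_1\,(M_2\cdots M_d-1).$$
Let $\nu=n_2+\cdots+n_d$. A sum of integers that are at least $2$ is at most their product, so $n\nu\le N$. Also $2^{d-2}n_j^2\le N$ for $j\ge2$, so $\nu\le(d-1)2^{1-d/2}\sqrt N\le2\sqrt N\le k$. By (1),
$$\mathbb E\|p-q\|^2\le\Big(1+\frac nk\Big)\big(e^{\nu/k}-1\big)\le\frac{2\nu}{k}+\frac{2n\nu}{k^2}\le\frac{5\sqrt N}{k}.\qquad\square$$

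### 2.2 Estimating the Weighted Norm

Fix the weights $w$ and put $\theta=800\sqrt N/k$. For count vectors $A$ and $B$, define
$$Z(A,B)=\frac1{k^2}\sum_x\frac{(A_x-B_x)^2-A_x-B_x}{w(x)}.$$

**Lemma 3.** *Let $f,g$ be nonnegative vectors, and let all $A_x\sim\mathrm{Poi}(kf(x))$ and $B_x\sim\mathrm{Poi}(kg(x))$ be independent. With probability at least $0.99$,*
$$\Big|Z(A,B)-\|f-g\|^2\Big|\le\tfrac12\|f-g\|^2+2\theta\|g\|+\theta^2 .$$

*Proof.* Put
$$D=\|f-g\|,\qquad s=\frac{\sqrt N\,\|f+g\|}{k},\qquad s_x=\frac{f(x)+g(x)}{k\,w(x)}.$$
Since $w\ge1/N$, we have $\sum_xs_x^2\le s^2$, and in particular $s_x\le s$. By Fact A.2, $Z(A,B)$ has mean $D^2$ and variance
$$2\sum_xs_x^2+4\sum_xs_x\frac{(f(x)-g(x))^2}{w(x)}\le2s^2+4sD^2 .$$
By Chebyshev's inequality, with probability at least $0.99$ the error is at most
$$10\sqrt{2s^2+4sD^2}\le D^2/4+800s.$$
Finally, $800s=\theta\|f+g\|\le\theta D+2\theta\|g\|\le D^2/4+\theta^2+2\theta\|g\|$. $\square$

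### 2.3 The Augmented Independence Tester

> **Algorithm 1.** *Input:* $\hat p$, $\alpha$, $\epsilon$, and sample access to $p$.
>
> 1. Set $k=\lceil10^6\,T(\alpha,\epsilon)\rceil$, $\theta=800\sqrt N/k$ and $\tau=\big(\epsilon^2/(20\theta)\big)^2$.
> 2. Use $k$ samples to construct $r$ and $w$ as in Section 2.1.
> 3. Draw independent $k_1,k_2\sim\mathrm{Poi}(k)$. If $k_1+k_2>200k$, return INACCURATE INFORMATION.
> 4. Let $A$ be the counts of $k_1$ fresh samples from $p$, and $B$ the counts of $k_2$ fresh samples from $q$.
> 5. If $Z(B,0)>\tau$, return INACCURATE INFORMATION.
> 6. Return ACCEPT if $Z(A,B)\le\epsilon^2/3$, and REJECT otherwise.

**Theorem 4.** *For all $\alpha\in[0,1]$ and $\epsilon\in(0,1)$, Algorithm 1 is an $(\alpha,\epsilon,0.1)$-augmented independence tester that uses $O(T(\alpha,\epsilon))$ samples.*

*Proof.* **Correctness.** The two terms of $T$ ensure that $k^2\epsilon^4/N\ge10^{12}\max\{1,\alpha n/k\}$. Hence
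$$\tau\ge200\,(2+\alpha n/k)\qquad\text{and}\qquad\theta\le\epsilon^2/400.\tag{2}$$
The cutoff in Step 3 applies with probability at most $0.01$, by Markov's inequality. We analyze the algorithm without it and add this probability at the end.

Let $D=\|p-q\|$ and $Q=\|q\|$. Condition on Step 2. By Fact A.3 we may apply Lemma 3 to $(q,0)$ and to $(p,q)$. With probability at least $0.98$,
$$|Z(B,0)-Q^2|\le\tfrac12Q^2+\theta^2,\qquad |Z(A,B)-D^2|\le\tfrac12D^2+2\theta Q+\theta^2 .$$
Suppose both inequalities hold. If Step 6 is reached, then $Q^2\le2\tau+2\theta^2\le4\tau$. Thus $2\theta Q\le\epsilon^2/5$, and
$$|Z(A,B)-D^2|\le\tfrac12D^2+\tfrac14\epsilon^2.\tag{3}$$
We now check the three requirements.

- *$p$ is $\epsilon$-far.* If Step 6 is reached, Lemma 2(i) and (3) give $Z(A,B)\ge\frac23\epsilon^2-\frac14\epsilon^2>\epsilon^2/3$. The algorithm does not accept.
- *$d_{\rm TV}(p,\hat p)\le\alpha$.* By Lemma 2(ii), (2) and Markov's inequality, $Q^2\le\tau/2$ outside an event of probability at most $0.01$. Then $Z(B,0)\le\frac34\tau+\theta^2<\tau$, so Step 5 does not stop the algorithm.
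- *$p$ is a product distribution.* By Lemma 2(iii) and Markov's inequality, $D^2\le\theta\le\epsilon^2/400$ outside an event of probability at most $0.01$. If Step 6 is then reached, (3) gives $Z(A,B)<\epsilon^2/3$. The algorithm does not reject.

Each error therefore has probability at most $0.04$.

**Sample complexity.** The algorithm draws at most $201k$ samples from $p$. $\square$

## 3 Lower Bounds for Augmented Independence Testing

**Theorem 5.** *For every $\alpha\in[0,1]$, an $(\alpha,\epsilon,0.1)$-augmented independence tester needs at least $c\,T(\alpha,\epsilon)$ samples in each of the following settings:*

- *(a) $\epsilon\le2/5$, where $c>0$ is an absolute constant;*
- *(b) $\epsilon<1$ and $m\ge m_\epsilon$, where $c>0$ and $m_\epsilon$ depend only on $\epsilon$.*

We may shrink the alphabets to any sizes $1\le n_j'\le n_j$. Indeed, the map $x_j\mapsto\min\{x_j,n_j'\}$ fixes distributions on the smaller domain, sends products to products, and does not increase $d_{\rm TV}$. A distribution that is $\epsilon$-far on the smaller domain is thus $\epsilon$-far on the larger one. Hence a tester for the larger domain is also a tester for the smaller one.

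### 3.1 The Hard Instance

View the domain as an $n\times m$ table whose rows are indexed by the first coordinate. Suppose that an integer $b\ge2$ divides both $n$ and $m$. For $\epsilon\le1/20$ we will only need $b=2$. Cut the table into $n/b$ *bands* of $b$ rows, and cut each band into $m/b$ *blocks* of size $b\times b$.

Given $\gamma\in(0,1]$ and $0\le\eta\le\alpha/b$, set
$$K=\frac{T(\eta,\gamma)}{4b^2},\qquad\lambda=\frac{bK}{n},\qquad\beta=\begin{cases}\eta\lambda/10&\text{if }\lambda\le\eta,\\0&\text{otherwise.}\end{cases}$$
Construct a random table of counts as follows.

1. In each block, independently choose one of the $b$ cyclic diagonals uniformly at random. Let $S$ be their union and put $\sigma=b\mathbf 1_S-1$. Then $\sigma$ sums to zero on every block, and $\mathbb E\,\sigma(x)=0$ for every cell $x$. For $b=2$, each block is a $\pm1$ checkerboard.
2. Independently declare each band *heavy* with probability $\beta$, and *light* otherwise.
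3. Put $\Lambda(x)=1/(bm)$ on heavy bands and $\Lambda(x)=\frac KN\big(1+\gamma\sigma(x)\big)$ on light bands. Let $p^{(\gamma)}$ be $\Lambda$ normalized to a distribution.
4. Draw an independent $\mathrm{Poi}(\Lambda(x))$ count in each cell. Let $P_\gamma$ be the law of the resulting table, averaged over Steps 1 and 2.

Define $p^{(0)}$ and $P_0$ by replacing $\gamma$ with $0$ in Step 3 only. Since $p^{(0)}$ is constant on each row, it is a product distribution in all $d$ coordinates.

A heavy band has total intensity $1$ and a light band has total intensity $\lambda$. Heavy bands occur only if $\lambda\le1$, so always $\sum_x\Lambda(x)\ge K$.

Call the draw *valid* if there are at most $\eta K$ heavy bands. Their expected number is at most $\eta K/10$, so the draw is valid with probability at least $0.9$. In a valid draw the heavy bands have probability mass at most $\eta$, while $p^{(\gamma)}\le(1+\gamma\sigma)/N$ on the light bands. The same holds with $0$ in place of $\gamma$. Hence valid draws satisfy
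$$d_{\rm TV}\Big(p^{(\gamma)},\frac{1+\gamma\sigma}{N}\Big)\le\eta\qquad\text{and}\qquad d_{\rm TV}\big(p^{(0)},\text{uniform}\big)\le\eta.\tag{4}$$

**Lemma 6.** $d_{\rm TV}(P_\gamma,P_0)\le1/2$.

*Proof.* Let $L_\gamma$ and $H$ be the laws of the count vector $v$ of a light band and of a heavy band. Write $|v|=\sum_xv_x$. Under $P_\gamma$ the bands are independent, each with law $R_\gamma=(1-\beta)L_\gamma+\beta H$.

*A light band.* Since $\sigma$ sums to zero on the band,
$$\frac{L_\gamma(v)}{L_0(v)}=\mathbb E_\sigma\prod_x\big(1+\gamma\sigma(x)\big)^{v_x}.\tag{5}$$
Square this using an independent copy $\sigma'$ of $\sigma$, and average over $v\sim L_0$ using Fact A.2. This gives
$$1+\chi^2(L_\gamma\|L_0)=\mathbb E\exp\Big(\frac{\gamma^2K}{N}\sum_x\sigma(x)\sigma'(x)\Big).$$
The $m/b$ blocks contribute independently to the sum. Each contribution has mean zero and equals $b^3-b^2$ or $-b^2$. By Hoeffding's lemma (Fact A.4),
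$$\chi^2(L_\gamma\|L_0)\le e^\xi-1,\qquad\text{where}\quad\xi=\frac mb\cdot\frac{b^6}{8}\Big(\frac{\gamma^2K}{N}\Big)^2=\frac{b^3\gamma^4\lambda^2}{8m}.$$

*The effect of the heavy bands.* Suppose $\beta>0$. By (5), $L_\gamma(v)=L_0(v)$ when $|v|\le1$. When $|v|\ge2$, we have $L_0(v)/H(v)=e^{1-\lambda}\lambda^{|v|}\le e\lambda^2$. Therefore
$$\chi^2(R_\gamma\|R_0)\le\sum_{|v|\ge2}\frac{(L_\gamma(v)-L_0(v))^2}{\beta H(v)}\le\frac{e\lambda^2}{\beta}\,\chi^2(L_\gamma\|L_0).$$
Put $\rho=\min\{1,\lambda/\eta\}$, reading division by $0$ as $\infty$. Whether or not $\beta=0$, we obtain $\chi^2(R_\gamma\|R_0)\le30\rho\,(e^\xi-1)$.

*All bands together.* By the choice of $K$,
$$\frac nb\,\rho\,\xi=\frac{b^4}{8}\min\left\{\frac{K^2\gamma^4}{N},\ \frac{bK^3\gamma^4}{\eta nN}\right\}\le\frac1{128}.\tag{6}$$
Moreover $\xi\le1$. This follows from (6) if $\lambda>\eta$, and from $\lambda\le1/b$ and $m\ge b$ otherwise. So $e^\xi-1\le2\xi$, and Fact A.5 gives
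$$1+\chi^2(P_\gamma\|P_0)\le(1+60\rho\xi)^{n/b}\le e^{60/128}<2.$$
By the same fact, $d_{\rm TV}(P_\gamma,P_0)\le1/2$. $\square$

**Lemma 7.** *If $p^{(\gamma)}$ is $\epsilon$-far for every valid draw, then every $(\alpha,\epsilon,0.1)$-augmented independence tester needs more than $K/20$ samples.*

*Proof.* Suppose $k\le K/20$ samples suffice. Given a table of counts, list its points in random order and run the tester on the first $k$, with the uniform prediction. Say that the table *passes* if it has at least $k$ points and the tester accepts.

Given $\Lambda$ and the number of points, the listed points are independent samples from the normalized $\Lambda$ (Fact A.3). Given $\Lambda$, the number of points is Poisson with mean at least $20k$. By Chebyshev's inequality, it is at least $k$ with probability at least $0.9$.

For a valid draw, $p^{(0)}$ is a product distribution within distance $\alpha$ of the prediction, by (4). The tester then accepts with probability at least $0.9$. So a table from $P_0$ passes with probability at least $0.9^3>0.7$. A table from $P_\gamma$ passes with probability at most $0.1+0.05$. This contradicts Lemma 6. $\square$

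It remains to choose the parameters so that $p^{(\gamma)}$ is $\epsilon$-far.

### 3.2 Case 1: $\epsilon\le1/20$

Round $n_1$ and $n_2$ down to even numbers, which changes $T$ by at most a constant factor. Take $b=2$, $\gamma=20\epsilon$ and $\eta=\alpha/2$. Up to swapping columns, each light block of $p^{(\gamma)}$ has the form
$$z\begin{pmatrix}1+\gamma&1-\gamma\\1-\gamma&1+\gamma\end{pmatrix},\qquad z>0 .$$
A product distribution $q$ has determinant zero on this block. So it cannot have both diagonal entries above $z$ and both other entries below $z$. Some entry of $q$ therefore differs from that of $p^{(\gamma)}$ by at least $\gamma z$, which is $\gamma/4$ times the mass of the block.

In a valid draw the light blocks have total mass at least $1/2$. Hence $d_{\rm TV}(p^{(\gamma)},q)\ge\gamma/16>\epsilon$. Lemma 7 gives the lower bound
$$T(\alpha/2,\,20\epsilon)/320=\Omega\big(T(\alpha,\epsilon)\big).$$

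### 3.3 Case 2: $\epsilon>1/20$

This case only extends the range of constant $\epsilon$; for comparison, the validity lemma in [AAS26] assumes $\epsilon<1/192$. Take $\gamma=1$. By (4), a valid $p^{(1)}$ is within distance $\eta$ of the uniform distribution $U_S$ on $S$.

**Part (b).** A product distribution on the table has the form $q(i,j)=u_iv_j$. Apply Cauchy–Schwarz within each block $J$, and then across the $N/b^2$ blocks:
$$1-d_{\rm TV}(U_S,q)=\sum_{(i,j)\in S}\min\Big\{\frac bN,\,u_iv_j\Big\}\le\sqrt{\frac bN}\sum_{(i,j)\in S}\sqrt{u_iv_j}\le\sqrt{\frac bN}\sum_J\sqrt{q(J)}\le\frac1{\sqrt b}.$$
Choose $b=2^t$ with $2/\sqrt b<1-\epsilon$. Since $\eta\le1/b$, every valid $p^{(1)}$ is $\epsilon$-far.

We must still arrange divisibility by $b$. Any group of alphabets whose sizes have product at least $b^t$ can be shrunk so that $b$ divides the product, losing a factor of at most $b$. If some size is at least $b$, round it down to a multiple of $b$. Otherwise the group has at least $t$ alphabets, and we round $t$ of the sizes down to even numbers. Set $m_\epsilon=b^{3t}$.

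- If $n\ge b^t$, shrink the rows and the columns in this way, and apply Lemma 7 with $\eta=\alpha/b$.
- If $n<b^t$, then $T(\alpha,\epsilon)=O_\epsilon(\sqrt N)$, so it suffices to take $\eta=0$. Then $p^{(0)}$ is uniform, so Section 3.1 applies equally when several coordinates index the rows. Use the shortest prefix of coordinates whose sizes have product at least $b^t$. That product is below $b^{2t}$, so the remaining sizes also have product at least $b^t$. Shrink both groups and apply Lemma 7.

**Part (a).** For $1/20<\epsilon\le2/5$, a tester for $\epsilon$ is also a tester for $2/5$, and the two values of $T$ agree up to a constant factor. So let $\epsilon=2/5$. By part (b), we may assume that $m$ is below the absolute constant $m_{2/5}$. At constant cost, shrink the table to two columns and an even number of rows. Take $b=2$ and $\eta=\alpha/100$.

Each row now contains exactly one cell of $S$. Merge the rows according to the column of that cell. This sends $U_S$ to the $2\times2$ table $\mathrm{diag}(\frac12,\frac12)$, sends products to products, and does not increase $d_{\rm TV}$.

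For a $2\times2$ product distribution $u\times v$, put $s_i=\sqrt{\min\{1/2,u_iv_i\}}$. Its distance from $\mathrm{diag}(\frac12,\frac12)$ is $1-s_1^2-s_2^2$. We have $0\le s_i\le1/\sqrt2$, and $s_1+s_2\le1$ by Cauchy–Schwarz. A convex function on this polygon is largest at a vertex, so
$$s_1^2+s_2^2\le\tfrac12+\big(1-1/\sqrt2\big)^2=2-\sqrt2 .$$
Every valid $p^{(1)}$ is therefore at distance at least $\sqrt2-1-0.01>2/5$ from all product distributions, and Lemma 7 applies. This completes the proof of Theorem 5, and hence of Theorem 1. $\square$

## Appendix A: Background Results

**Fact A.1.** If $X\sim\mathrm{Bin}(k,\pi)$, then
$$(k+1)\,\pi\;\mathbb E\frac1{X+1}=1-(1-\pi)^{k+1}\le1.$$
This follows from $\frac{k+1}{j+1}\binom kj=\binom{k+1}{j+1}$.

**Fact A.2.** Let $A\sim\mathrm{Poi}(a)$ and $B\sim\mathrm{Poi}(b)$ be independent. Then $\mathbb E\,z^A=e^{a(z-1)}$. The variable $(A-B)^2-A-B$ has mean $(a-b)^2$ and variance $2(a+b)^2+4(a+b)(a-b)^2$.

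To check the last statement, write the variable as $A(A-1)-2AB+B(B-1)$. The $j$th factorial moment of $A$ is $a^j$, which gives
$$\mathrm{Var}\big(A(A-1)\big)=4a^3+2a^2,\qquad \mathrm{Var}(AB)=ab(1+a+b),\qquad \mathrm{Cov}\big(A(A-1),AB\big)=2a^2b.$$

**Fact A.3** (Poissonization). The counts of $\mathrm{Poi}(k)$ independent samples from $p$ are independent $\mathrm{Poi}(kp(x))$ variables. Conversely, given their total, such counts listed in uniformly random order form independent samples from $p$.

**Fact A.4** (Hoeffding's lemma [Hoe63]). If $X$ has mean zero and lies in an interval of length $\ell$, then $\mathbb E\,e^{tX}\le e^{t^2\ell^2/8}$ for all real $t$.

**Fact A.5.** Let $\chi^2(P\|Q)=\sum_v(P(v)-Q(v))^2/Q(v)$. Then $1+\chi^2(P\|Q)=\mathbb E_Q[(P/Q)^2]$, so $1+\chi^2$ is multiplicative over independent coordinates. By Cauchy–Schwarz, $d_{\rm TV}(P,Q)\le\frac12\sqrt{\chi^2(P\|Q)}$.
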